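\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemme}{Lemma}
\newtheorem{rmq}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}

\title{The worst-case distribution of the self-normalized portmanteau statistic under arbitrary volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-normalized tests are calibrated by a single table, which is computed for Brownian motion. We ask how wrong this table can be when the volatility is non-stationary or heavy-tailed. We first show that the self-normalized portmanteau statistic of a weak FARIMA model then converges to Lobato's functional of a time-changed Brownian motion. We next study the worst case over all time changes. In dimension $m$, the largest probability of exceeding $12(m+x)^2$ lies between $K^{-1}e^{-Kx}$ and $e^{-x/6}$, where $K$ is an absolute constant. This gives closed-form critical values that are valid for every volatility profile. As $m$ grows, the smallest valid critical value is asymptotically three times the tabulated one, and the tabulated test has worst-case size one. For fixed $m$ and small levels the conclusion is different: no time change lowers the Brownian tail exponent, and stable time changes make the table conservative. Finally, the constant 12 is shown to hold under sign symmetry alone. The bounds apply equally to the statistics of Kiefer, Vogelsang and Bunzel and of Shao whenever these have a limit of the same form.
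\end{abstract}

\section{Introduction}

A FARIMA$(p,d_0,q)$ process solves
\begin{equation}\label{farima}
a(L)(1-L)^{d_0}X_t=b(L)\epsilon_t ,
\end{equation}
where $L$ is the lag operator, $|d_0|<1/2$, and the polynomials $a$ and $b$ have no zero in the closed unit disk. The model is called weak when the errors $\epsilon_t$ are only assumed to be uncorrelated. Its adequacy is usually checked through the first $m$ residual autocorrelations.

With dependent errors the classical portmanteau statistics are not asymptotically pivotal (Francq, Roy and Zako\"ian, 2005). Self-normalization removes this difficulty by dividing by a matrix built from partial sums. The method is due to Kiefer, Vogelsang and Bunzel (2000) and Lobato (2001), and was made general by Shao (2010); see Shao (2015) for a review. Boubacar Ma\"inassara and Saussereau (2018) applied it to ARMA residuals, and Boubacar Ma\"inassara, Esstafa and Saussereau (2019), hereafter BES, to FARIMA residuals. In all these works the null limit is the same functional $\mathcal U_m$ of Brownian motion.

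This limit relies on stationarity and, for autocorrelations, on four moments. BES apply their test to 69 years of squared daily returns, and they simulate it with GARCH errors whose moments are infinite. Both exercises raise a question that their theory leaves open: what does self-normalization still guarantee when the volatility is arbitrary?

For Student's statistic the corresponding question has well-known answers. Efron (1969), Eaton and Efron (1970) and Pinelis (1994) treated symmetric observations, the last two in any dimension. Bakirov and Sz\'ekely (2006) found the worst case over Gaussian observations with arbitrary variances. Their theorem underlies the group $t$-tests of Ibragimov and M\"uller (2010), which Ibragimov, Pedersen and Skrobotov (2020) use for heavy-tailed autocorrelations. These results exploit the invariance of a sum of squares under sign changes and permutations. The partial-sum normalizer has neither invariance. It is known not to be pivotal under non-stationarity (see for instance Casini, 2024), and the usual remedies are to bootstrap or to change the statistic, as Heinrichs and Mies (2026) do for change points. We know of no earlier bound on its worst-case null distribution, even for $m=1$.

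We give such bounds in every dimension. The main result, Theorem~\ref{main}, shows that the smallest critical value valid for all volatility profiles at a small level $\alpha$ is
\[
12\,\bigl\{m+\Theta(\log(1/\alpha))\bigr\}^2 ,
\]
uniformly in $m$, with an explicit upper bound. The tabulated value is close to $4m^2$ for large $m$. The proof writes the rejection probability as the probability that a random subspace meets an elliptic cone. This is bounded by a ratio of determinants of a Schr\"odinger operator whose potential is the volatility profile. The ratio is then controlled by an inequality that holds for every potential.

Section~\ref{sec2} describes the model and the statistic. The results are stated in Section~\ref{sec3} and evaluated numerically in Section~\ref{sec4}. The proofs are in the appendix.

\section{Assumptions and estimation procedure}\label{sec2}

As in Cavaliere, Nielsen and Taylor (2017), we let \eqref{farima} hold for $1\le t\le n$, with $X_t=\epsilon_t=0$ for $t\le0$. We write
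\[
\epsilon_t=\sigma_{n,t}\,e_t ,\qquad \sigma_{n,t}=0\ \text{ for }t\le 0 .
\]
The process $(e_t)$ satisfies the conditions that BES place on the noise. It need not be a martingale difference.
\begin{itemize}
\item[\bf (A0)] $(e_t)_{t\in\mathbb Z}$ is strictly stationary, centered and uncorrelated, with unit variance. For some $\nu>0$, $\EE|e_t|^{4+\nu}<\infty$ and its strong mixing coefficients satisfy $\sum_h h^2\alpha_e(h)^{\nu/(4+\nu)}<\infty$.
\end{itemize}
As BES recall, (A0) implies that the fourth-order cumulants are absolutely summable. The volatility must be persistent, but it needs neither moments nor stationarity.
\begin{itemize}
\item[\bf (A1)] The positive array $(\sigma_{n,t})_{1\le t\le n}$ is independent of $(e_t)$. For $k=2$ and $k=4$,
$\sum_{t=1}^n|\sigma_{n,t}-\sigma_{n,t-1}|^k/\sum_{t=1}^n\sigma_{n,t}^k\to0$ in probability. The measures
$\mu_n=\sum_t\sigma_{n,t}^4\delta_{t/n}/\sum_t\sigma_{n,t}^4$ converge in law to a random probability measure $\mu$ on $[0,1]$ whose support is almost surely infinite.
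\end{itemize}
We call $\mu$ the \emph{volatility profile}. There are two main examples.

\emph{Non-stationary volatility.} Let $\sigma_{n,t}=\sigma(t/n)$, where $\sigma$ is a positive c\`adl\`ag function, possibly random. Then $\mu(dr)$ is proportional to $\sigma^4(r)\,dr$.

\emph{Heavy-tailed volatility.} Let $\sigma_{n,t}=\varsigma_{\lceil k_nt/n\rceil}$, where $k_n\to\infty$, $k_n=o(n)$, and the $\varsigma_i$ are positive and iid with $\PP(\varsigma_1>x)\sim x^{-4\beta}$, $0<\beta<1$. The errors have no fourth moment, and $\mu$ is the normalized increment measure of a $\beta$-stable subordinator. We call it the \emph{$\beta$-stable profile}.

Let $\theta$ collect the coefficients of $a$ and $b$ and the memory parameter. Put $\epsilon_t(\theta)=b_\theta(L)^{-1}a_\theta(L)(1-L)^dX_t$, with zero initial values. The least squares estimator $\hat\theta_n$ minimizes $\sum_{t\le n}\epsilon_t^2(\theta)$ over a set $\Theta$.
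\begin{itemize}
\item[\bf (A2)] $\Theta$ is compact and $\theta_0$ is in its interior. On $\Theta$, $d-d_0>-1/2$ and $a_\theta b_\theta$ has no zero in the closed unit disk. The polynomials $a_{\theta_0}$ and $b_{\theta_0}$ are coprime, and at least one of them has its full degree.
\end{itemize}
We have $\epsilon_t(\theta)=\sum_{j\ge0}\pi_j(\theta)\epsilon_{t-j}$, where the $\pi_j(\theta)$ are the Taylor coefficients of $(1-z)^{d-d_0}a_\theta b_{\theta_0}/(b_\theta a_{\theta_0})$. Let $\dot\pi_j$ be the gradient of $\pi_j$ at $\theta_0$. Let $H=\sum_j\dot\pi_j\dot\pi_j'$, which is non-singular by (A2), and let $\Psi$ have rows $\dot\pi_1',\dots,\dot\pi_m'$. Set $c_j=\iota_j-\Psi H^{-1}\dot\pi_j$, where $\iota_j$ is the $j$-th basis vector of $\RR^m$ for $j\le m$ and is zero for $j>m$.
\begin{itemize}
\item[\bf (A3)] The long-run covariance matrix $\Omega$ of $e_t\sum_{j\ge1}c_je_{t-j}$ is non-singular.
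\end{itemize}

\section{Diagnostic checking under arbitrary volatility}\label{sec3}

\subsection{Asymptotic distribution of the self-normalized statistic}

Let $\hat\epsilon_t$ and $\hat g_t$ be the value and the gradient of $\epsilon_t(\cdot)$ at $\hat\theta_n$, and let $\hat x_t=(\hat\epsilon_{t-1},\dots,\hat\epsilon_{t-m})'$. Define
\[
\hat Z_t=\hat\epsilon_t\Bigl\{\hat x_t-\Bigl(\sum_s\hat x_s\hat g_s'\Bigr)\Bigl(\sum_s\hat g_s\hat g_s'\Bigr)^{-1}\hat g_t\Bigr\},\qquad S_t=\hat Z_1+\dots+\hat Z_t .
\]
At an interior minimum, $S_n/n$ is the vector of residual autocovariances, and the statistic of BES is
\begin{equation}\label{Q}
Q_m^{\mathrm{SN}}=S_n'\Bigl\{\frac1n\sum_{t=1}^n\Bigl(S_t-\frac tnS_n\Bigr)\Bigl(S_t-\frac tnS_n\Bigr)'\Bigr\}^{-1}S_n .
\end{equation}
For a path $Y:[0,1]\to\RR^m$ put, with $0/0=0$,
\[
V(Y)=\int_0^1\{Y(r)-rY(1)\}\{Y(r)-rY(1)\}'\,dr,\qquad
T(Y)=\sup_{u\in\RR^m}\frac{\{u'Y(1)\}^2}{u'V(Y)u}.
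\]
Thus $T(Y)=Y(1)'V(Y)^{-1}Y(1)$ when $V(Y)$ is invertible. With $B_m$ a standard Brownian motion in $\RR^m$, independent of $\mu$, let
\[
T_m(\mu)=T\bigl(r\mapsto B_m(\mu[0,r])\bigr).
\]
Lebesgue measure gives Lobato's variable $\mathcal U_m$. Its upper $\alpha$-quantile is denoted by $u_m(\alpha)$.

\begin{prop}\label{limit}
Under {\rm(A0)--(A3)}, $Q_m^{\mathrm{SN}}$ converges in law to $T_m(\mu)$.
\end{prop}

\subsection{Worst-case distribution and modified critical values}

Define
\[
P_m^*(c)=\sup_\mu\PP\{T_m(\mu)>c\},\qquad c_m^*(\alpha)=\inf\{c:P_m^*(c)\le\alpha\},
\]
where the supremum runs over all probability measures on $[0,1]$. By conditioning, $P_m^*$ also bounds the tail for random profiles. By Lemma~\ref{lsc} below, the supremum is unchanged if it is restricted to smooth positive densities. Hence $c_m^*(\alpha)$ is the smallest critical value that protects against all volatility functions.

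\begin{thm}\label{main}
There is an absolute constant $K$ such that, for all $m\ge1$ and $x\ge0$,
\begin{equation}\label{mainineq}
K^{-1}e^{-Kx}\ \le\ P_m^*\bigl(12(m+x)^2\bigr)\ \le\ \Bigl(1+\frac xm\Bigr)^me^{-7x/6}\ \le\ e^{-x/6}.
\end{equation}
Moreover $P_m^*(c)=1$ for every $c<12m^2$.
\end{thm}

Let $x_m(\alpha)>0$ solve $(1+x/m)^me^{-7x/6}=\alpha$. Proposition~\ref{limit} and the continuity of the bound in $x$ give, under (A0)--(A3),
\[
\limsup_{n\to\infty}\PP\bigl\{Q_m^{\mathrm{SN}}>12(m+x_m(\alpha))^2\bigr\}\le\alpha .
\]
This modified test needs no bandwidth, no resampling and no estimate of the volatility.

\begin{cor}\label{three}
For every $\alpha\in(0,1)$ and $m\ge 1$,
\[
12m^2\le c_m^*(\alpha)\le12\{m+6\log(1/\alpha)\}^2,\qquad\text{and}\qquad \lim_{m\to\infty}\frac{c_m^*(\alpha)}{u_m(\alpha)}=3 .
\]
For all large $m$, the test based on $u_m(\alpha)$ has worst-case asymptotic size one.
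\end{cor}

\begin{rmq}
The constant 12 comes from $m$ equally spaced bursts of volatility. Some linear combination of the $m$ coordinates then makes the same jump at each burst. Its path is a regular staircase, whose squared distance from a straight line is $1/(12m^2)$ when the total rise is one. Theorem~\ref{main} says that no profile does better, except by a number of additional steps that is bounded in probability uniformly in $m$.
\end{rmq}

\subsection{Small levels and heavy tails}

For fixed $m$ and small $\alpha$ the table is much more robust. The Brownian tail satisfies
\begin{equation}\label{browniantail}
\PP(\mathcal U_m>t^2)\ \ge\ \PP(\mathcal U_1>t^2)\ \sim\ \sqrt{8/\pi}\;e^{-t/2}\qquad(t\to\infty).
\end{equation}
The law of $\mathcal U_1$ was obtained by Abadir and Paruolo (1997); we derive \eqref{browniantail} in Section~\ref{prelim}.

\begin{thm}\label{small}
\begin{enumerate}
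\item[\rm(i)] For all $t\ge0$, $P_1^*(t^2)\le6\,e^{-t/2}$.
\item[\rm(ii)] For all $m\ge1$ and $t\ge2$, $P_m^*(t^2)\le9\sqrt t\,(6t^6)^{m/2}e^{-t/2}$.
\item[\rm(iii)] If $\mu$ is the $\beta$-stable profile, there are $\delta=\delta(\beta)>0$ and $C=C(\beta,m)$ such that $\PP\{T_m(\mu)>t^2\}\le Ce^{-(1+\delta)t/2}$ for all $t\ge0$.
\end{enumerate}
\end{thm}

We read each part together with \eqref{browniantail}. By (i), the size of the tabulated scalar test is at most an absolute multiple of its nominal level, for every level and every profile. The constant 6 cannot be lowered below $e^{\sqrt3}>5.65$, because $P_1^*(c)=1$ for $c<12$. By (ii),
\[
c_m^*(\alpha)\sim u_m(\alpha)\sim4\log^2(1/\alpha)\qquad(\alpha\to0).
\]
By (iii), the tabulated test has size $O(\alpha^{1+\delta})$ under heavy-tailed volatility, so it is conservative at all sufficiently small levels. The process in (iii) is, up to a scalar factor, the isotropic $2\beta$-stable L\'evy process. For $m=1$, parts (i) and (iii) therefore cover every symmetric non-Gaussian stable limit.

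\subsection{A bound under sign symmetry alone}

The leading term $12m^2$ requires neither conditional normality nor a common profile for the $m$ coordinates. Call a family of random vectors \emph{sign-symmetric} if its joint law is unchanged when any one vector is replaced by its opposite.

\begin{thm}\label{sym}
Let $Y$ be a c\`adl\`ag process in $\RR^m$ with $Y(0)=0$, whose increments over every finite partition of $[0,1]$ are sign-symmetric. Then, for every integer $k\ge m$,
\[
\PP\{T(Y)>12k^2\}\le(k/m)^{m/2}e^{-(k-m)/2}.
\]
\end{thm}

\begin{rmq}
Let $Q$ be the statistic \eqref{Q} formed from any $n$ sign-symmetric vectors. By \eqref{midpoint} below, the same bound holds for $\PP\{Q>12k^2/(1-k^2/n^2)\}$ when $k<n$. This is a finite-sample result without moment conditions. It covers a single autocovariance of an observed GARCH process with symmetric innovations, integrated or not.
\end{rmq}

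\begin{rmq}
Some questions remain open. We do not prove that the conclusion of Theorem~\ref{small}(iii) makes the table conservative at the 5\% level. Several lags of a fixed GARCH process without a fourth moment are not covered, because the vector of lagged products need not be symmetric. The constant $1/6$ in \eqref{mainineq} is not claimed to be optimal.
\end{rmq}

\section{Numerical illustrations}\label{sec4}

The following table brackets $c_m^*(0.05)$. The upper values are evaluations of Theorem~\ref{small}(i) for $m=1$ and of Theorem~\ref{main} for $m\ge2$, rounded upwards. No simulation is involved.
\begin{center}
\begin{tabular}{lrrrrrrr}
\hline
$m$&1&2&3&6&12&15&50\\ \hline
lower bound $12m^2$&12&48&108&432&1728&2700&30000\\
valid critical value&92&526&796&1798&4629&6432&45107\\ \hline
\end{tabular}
\end{center}
The bracket is wide for small $m$, and the ratio of its ends tends to one. The tabulated value $u_1(0.05)\approx45.5$ is already too small in the worst case. Two equal bursts at $1/4$ and $3/4$ give $1/T_1=1/48+\mathcal C^2/8$, with $\mathcal C$ standard Cauchy (see \eqref{lattice}), and hence a size of about 6.1\%.

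\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Abadir, K. M. and Paruolo, P. (1997). Two mixed normal densities from cointegration analysis. \emph{Econometrica} 65.
\item Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3.
\item Bakirov, N. K. and Sz\'ekely, G. J. (2006). Student's $t$-test for Gaussian scale mixtures. \emph{J. Math. Sci.} 139.
\item Boubacar Ma\"inassara, Y., Esstafa, Y. and Saussereau, B. (2019). Diagnostic checking in FARIMA models with uncorrelated but non-independent error terms. arXiv:1912.00013.
\item Boubacar Ma\"inassara, Y. and Saussereau, B. (2018). Diagnostic checking in multivariate ARMA models with dependent errors using normalized residual autocorrelations. \emph{J. Amer. Statist. Assoc.} 113.
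\item Casini, A. (2024). The fixed-$b$ limiting distribution and the ERP of HAR tests under nonstationarity. \emph{J. Econometrics} 238.
\item Cavaliere, G., Nielsen, M. \O. and Taylor, A. M. R. (2017). Quasi-maximum likelihood estimation and bootstrap inference in fractional time series models with heteroskedasticity of unknown form. \emph{J. Econometrics} 198.
\item Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. \emph{Proc. IEEE MILCOM}.
\item Eaton, M. L. and Efron, B. (1970). Hotelling's $T^2$ test under symmetry conditions. \emph{J. Amer. Statist. Assoc.} 65.
\item Efron, B. (1969). Student's $t$-test under symmetry conditions. \emph{J. Amer. Statist. Assoc.} 64.
\item Filoche, M. and Mayboroda, S. (2012). Universal mechanism for Anderson and weak localization. \emph{Proc. Natl. Acad. Sci. USA} 109.
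\item Francq, C., Roy, R. and Zako\"ian, J.-M. (2005). Diagnostic checking in ARMA models with uncorrelated errors. \emph{J. Amer. Statist. Assoc.} 100.
\item Gao, H., Smith, P. J. and Clark, M. V. (1998). Theoretical reliability of MMSE linear diversity combining in Rayleigh-fading additive interference channels. \emph{IEEE Trans. Commun.} 46.
\item Heinrichs, F. and Mies, F. (2026). Self-normalised change point tests that remain pivotal under non-stationarity. arXiv:2610.39404.
\item Ibragimov, R. and M\"uller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28.
\item Ibragimov, R., Pedersen, R. and Skrobotov, A. (2020). New approaches to robust inference on market (non-)efficiency, volatility clustering and nonlinear dependence. arXiv:2006.01212.
\item Kiefer, N. M., Vogelsang, T. J. and Bunzel, H. (2000). Simple robust testing of regression hypotheses. \emph{Econometrica} 68.
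\item Lobato, I. N. (2001). Testing that a dependent process is uncorrelated. \emph{J. Amer. Statist. Assoc.} 96.
\item McCoy, M. B. and Tropp, J. A. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. \emph{Discrete Comput. Geom.} 51.
\item Peligrad, M. and Utev, S. (1997). Central limit theorem for linear processes. \emph{Ann. Probab.} 25.
\item Pinelis, I. (1994). Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. \emph{Ann. Statist.} 22.
\item Shao, X. (2010). A self-normalized approach to confidence interval construction in time series. \emph{J. R. Stat. Soc. Ser. B} 72.
\item Shao, X. (2015). Self-normalization for time series: a review of recent developments. \emph{J. Amer. Statist. Assoc.} 110.
\end{list}}

\appendix
\section{Proofs}

The letter $K$ denotes a positive constant whose value may change. Paths are given the norm $\|Y\|^2=\int_0^1|Y(r)|^2dr+|Y(1)|^2$. A prime on a scalar function is a derivative.

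\subsection{Preliminary results}\label{prelim}

Let $S_0=0,S_1,\dots,S_n$ be vectors, let $Q$ be given by \eqref{Q}, and let $Y(r)=S_{\lfloor nr+1/2\rfloor}$. Integrating over each step shows that $V(Y)$ is the matrix in braces in \eqref{Q} plus $S_nS_n'/(12n^2)$. Therefore
\begin{equation}\label{midpoint}
\frac1{T(Y)}=\frac1Q+\frac1{12n^2}.
\end{equation}

For a standard normal $Z$ and $v\ge0$, the formula of Craig (1991) reads
\begin{equation}\label{craig}
\PP(Z^2>v)=\frac2\pi\int_0^{\pi/2}\exp\Bigl(-\frac{v}{2\sin^2y}\Bigr)dy .
\end{equation}
The variable $V(B_1)$ is independent of $B_1(1)$, and $\EE e^{-z^2V(B_1)/2}=(z/\sinh z)^{1/2}$. Hence $\PP(\mathcal U_1>t^2)=\frac2\pi\int_0^{\pi/2}(z/\sinh z)^{1/2}dy$ with $z=t/\sin y$. Laplace's method at $y=\pi/2$ gives the equivalent in \eqref{browniantail}. The inequality there follows by restricting the supremum that defines $T$ to one coordinate.

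\begin{lemme}\label{lsc}
If $\mu_j\to\mu$ weakly, then $\PP\{T_m(\mu)>c\}\le\liminf_j\PP\{T_m(\mu_j)>c\}$.
\end{lemme}
\begin{proof}
The paths $B_m(\mu_j[0,\cdot])$ converge in norm to $B_m(\mu[0,\cdot])$, by bounded convergence. The set $\{T>c\}$ is the union over $u$ of the open sets $\{(u'Y(1))^2>c\,u'V(Y)u\}$. Apply Fatou's lemma.
\end{proof}

For upper bounds we may thus assume that
\[
\mu=\sum_{i=1}^\ell\mu_i\delta_{\tau_i},\qquad \mu_i>0,\qquad 0<\tau_1<\dots<\tau_\ell<1 .
\]

\subsubsection{The operator attached to a profile}

A positive vector $\rho\in\RR^\ell$ is identified with the diagonal matrix $\operatorname{diag}(\rho_i)$ and with the measure $\sum\rho_i\delta_{\tau_i}$. The matrix
\begin{equation}\label{Gamma}
\Gamma_{ij}=\int_0^1(1_{\tau_i\le r}-r)(1_{\tau_j\le r}-r)\,dr=\frac13-\max(\tau_i,\tau_j)+\frac{\tau_i^2+\tau_j^2}2
\end{equation}
is positive definite. With $\one=(1,\dots,1)'$, define
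\begin{equation}\label{RDelta}
R(\rho)=\min_{\one'\nu=1}\Bigl\{\nu'\Gamma\nu+\sum_i\frac{\nu_i^2}{\rho_i}\Bigr\}=\frac1{\one'(\Gamma+\rho^{-1})^{-1}\one},
\qquad \Delta(\rho)=\frac{\det(I+\Gamma\rho)}{R(\rho)} .
\end{equation}
Note that $R(\rho)\ge1/\sum_i\rho_i$.

Let $E$ be the $\ell\times(\ell-1)$ matrix whose $i$-th column is the difference of the $i$-th and $(i+1)$-th basis vectors. Then $\Lambda=E'\Gamma E$ is diagonal, with entries $\tau_{i+1}-\tau_i$. By the cofactor formula, $\det(E'SE)=\det S\cdot\one'S^{-1}\one$ for every positive definite $S$. With $A=E\Lambda^{-1}E'$ we obtain
\begin{equation}\label{det}
\Delta(\rho)=\det\rho\,\det(\Lambda+E'\rho^{-1}E)=\det\Lambda\,\det(\rho+A).
\end{equation}
Define the effective dimension
\begin{equation}\label{N}
N(\rho)=\frac{d\log\Delta(\lambda\rho)}{d\log\lambda}\Big|_{\lambda=1}=\tr\{\rho(\rho+A)^{-1}\}=\ell-\tr\{A(\rho+A)^{-1}\}.
\end{equation}
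It is non-decreasing in each $\rho_i$. The quadratic form $A$ is the least value of $\int f'^2$ given the values $f(\tau_i)$. Hence
\begin{equation}\label{green}
\{(\rho+A)^{-1}\}_{ii}=\sup_{f\in H^1[0,1]}\frac{f(\tau_i)^2}{\int f'^2\,dr+\int f^2\,d\rho}.
\end{equation}

Let $u_-$ and $u_+$ solve $u''=u\rho$, with $u_-(0)=u_+(1)=1$ and $u_-'(0)=u_+'(1)=0$. They are positive, convex and piecewise linear. By induction on $i$, the value $u_-(\tau_{i+1})$ is $\Lambda_{11}\cdots\Lambda_{ii}$ times the $i$-th leading minor of the tridiagonal matrix $\rho+A$. The last step of the same recursion gives $u_-'(1)=\Delta$. So the constant Wronskian $u_-'u_+-u_-u_+'$ equals $\Delta$. Put
\[
U_-(x)=\int_0^xu_-\,dr,\qquad U_+(x)=\int_x^1u_+\,dr,\qquad w_\pm=U_\pm/u_\pm .
\]

Let $\phi$ solve
\[
-\phi''+\phi\rho=1,\qquad\phi'(0)=\phi'(1)=0 .
\]
This is the torsion function, called the landscape function by Filoche and Mayboroda (2012). Differentiation shows that $\phi u_-'-\phi'u_-=U_-$ and $\phi'u_+-\phi u_+'=U_+$. Thus
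\begin{equation}\label{Deltaphi}
\Delta\,\phi=u_+U_-+u_-U_+>0 .
\end{equation}
The measure $\nu=\phi\rho$ has mass one, and $\phi'(r)=\nu[0,r]-r$. An integration by parts gives $(\Gamma\nu)_i+\phi(\tau_i)=\int\phi\,dr$ for each $i$. So $\nu$ is the minimizer in \eqref{RDelta}, and
\begin{equation}\label{energy}
R=\int\phi\,dr=\int\phi'^2\,dr+\int\phi^2\,d\rho,\qquad
\vartheta:=\frac1R\int\phi^2\,d\rho=-\frac{d\log R(\lambda\rho)}{d\log\lambda}\Big|_{\lambda=1}\in(0,1].
\end{equation}
Finally $(w_-\phi)'=\phi-w_-^2$ and $(w_+\phi)'=w_+^2-\phi$. Hence, for every $x\in[0,1]$,
\begin{equation}\label{wR}
\int_0^xw_-^2\,dr+\int_x^1w_+^2\,dr\le R .
\end{equation}

The next inequality is the source of the constant 12. The term in $\vartheta$ is what makes \eqref{mainineq} uniform in $m$.

\begin{lemme}\label{key}
For every $\rho$,
\[
N\ \ge\ \int_0^1(8\phi+4\phi'^2)^{-1/2}dr\ \ge\ (12R)^{-1/2}\Bigl(1+\frac\vartheta6\Bigr).
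\]
\end{lemme}
\begin{proof}
Extend $\rho$ and $\phi$ to $[0,J]$, with $J$ an integer, by successive reflections at the integers. The equation for $\phi$ still holds. Let $v_-$ and $v_+$ solve $v''=v\rho$, with $v_-(0)=v_+(J)=0$ and $v_-'(0)=-v_+'(J)=1$. Their Wronskian is $\omega=v_-'v_++v_-|v_+'|=v_+(0)$.

Let $f$ be the Dirichlet Green function on $[0,J]$ with pole at an atom $x$. Both $f(x)$ and its energy $\int f'^2dr+\int f^2d\rho$ equal $v_-(x)v_+(x)/\omega$. Restrict $f$ to the unit interval containing $x$, insert it in \eqref{green}, and sum over the atoms. An integration by parts then gives
\[
JN\ \ge\ \frac1\omega\int_0^Jv_-v_+\,d\rho=-1+\frac1\omega\int_0^Jv_-'|v_+'|\,dr=-1+\int_0^J\frac{dr}{h_-+h_+},
\]
where $h_\pm=v_\pm/|v_\pm'|$.

The convex function $v_-$ lies above its tangent at $r$, and this tangent vanishes at $r-h_-(r)\ge0$. Hence $\int_0^rv_-\ge h_-(r)v_-(r)/2$. Also $\phi v_-'-\phi'v_-=\phi(0)+\int_0^rv_-$. Dividing by $v_-$ gives $\phi/h_--\phi'\ge h_-/2$, that is,
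\[
(h_-+\phi')^2\le2\phi+\phi'^2 .
\]
In the same way $(h_+-\phi')^2\le2\phi+\phi'^2$. Therefore $h_-+h_+\le(8\phi+4\phi'^2)^{1/2}$. Divide by $J$ and let $J\to\infty$ to get the first inequality.

By Jensen's inequality and \eqref{energy}, the integral is at least $\{12R(1-\vartheta/3)\}^{-1/2}$. Since $(1-\vartheta/3)^{-1/2}\ge1+\vartheta/6$, the second inequality follows.
\end{proof}

\subsubsection{Random subspaces and elliptic cones}

For positive $b_1,\dots,b_{\ell-1}$, put $\Pi(s)=\prod_j(1+sb_j)$ and
\[
\mathcal K_b=\Bigl\{(y_0,\dots,y_{\ell-1})\in\RR^\ell:\ y_0\ge\Bigl(\sum_{j\ge1}b_jy_j^2\Bigr)^{1/2}\Bigr\}.
\]
Let $p_m(b)$ be the probability that the span of $m$ independent standard Gaussian vectors contains a non-zero point of $\mathcal K_b$. For complex Gaussian vectors, the analogous probability is given exactly by a formula of Gao, Smith and Clark (1998). That formula suggested the following real inequality.

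\begin{lemme}\label{cone}
For $0<s\le1$, $\ p_m(b)^2\le s^{-(m-1)}\,\Pi(s)/\Pi(1)$.
\end{lemme}
\begin{proof}
If $m\ge\ell$ the right-hand side is at least one, so assume $m<\ell$. Let $\omega_k(b)$ be the conic intrinsic volume of $\mathcal K_b$ of index $\ell-k$. We use two standard facts (Amelunxen et al., 2014; McCoy and Tropp, 2014). The Crofton formula is
\[
p_m(b)=2\{\omega_{m-1}(b)+\omega_{m-3}(b)+\cdots\}.
\]
The Steiner formula says that, for a standard Gaussian vector $g$ and $x>0$,
\[
\EE\exp\bigl\{-\tfrac12(x^{-2}-1)\operatorname{dist}^2(g,\mathcal K_b)\bigr\}=\sum_{k=0}^\ell\omega_k(b)\,x^k .
\]
In this expectation the cone contributes $\omega_0$ and its polar contributes $\omega_\ell x^\ell$.

Every other point is uniquely of the form $\bigl((1-h)y_0,\,((1+hb_j)y_j)_{j\ge1}\bigr)$, where $h>0$ and $y\ne0$ is its projection on $\mathcal K_b$. Here $y_0^2=\sum b_jy_j^2$. The squared norm of the projection is $\sum(1+b_j)y_j^2$, and the squared distance to it is $h^2\sum b_j(1+b_j)y_j^2$. The Jacobian with respect to $(h,y_1,\dots,y_{\ell-1})$ is
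\[
\frac{\Pi(h)}{y_0}\sum_j\frac{b_j(1+b_j)y_j^2}{1+hb_j}.
\]
Substitute $z_j=\sqrt{1+b_j}\,y_j$, replace $h$ by $xh$, and compare powers of $x$. For $1\le k<\ell$ this gives
\[
\Pi(1)^{1/2}\omega_k(b)=(2\pi)^{-\ell/2}\int_0^\infty\!\!\int_{\RR^{\ell-1}}
\frac{h^{k-1}\sum_jb_jz_j^2\,\mathsf e_{k-1}^{(j)}(b)}{y_b(z)}\,
e^{-\frac12\sum_j(1+h^2b_j)z_j^2}\,dz\,dh .
\]
Here $\mathsf e^{(j)}_{k-1}(b)$ is the elementary symmetric polynomial of degree $k-1$ in $(b_i)_{i\ne j}$, and $y_b(z)^2=\sum_jb_jz_j^2/(1+b_j)$. The same substitution gives
\[
\Pi(1)^{1/2}\omega_0(b)=\EE\bigl[e^{y_b(z)^2/2}\,\bar\Phi(y_b(z))\bigr],
\]
where $z$ is standard Gaussian and $\bar\Phi$ is the normal tail function.

Now replace $b$ by $sb$ and $h$ by $h/\sqrt s$. We have $y_{sb}\le y_b$, and $e^{y^2/2}\bar\Phi(y)$ is decreasing. It follows that
\[
\Pi(s)^{1/2}\,\omega_k(sb)\ \ge\ s^{k/2}\,\Pi(1)^{1/2}\,\omega_k(b),\qquad0\le k<\ell .
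\]
Sum over $k=m-1,m-3,\dots$ and use $p_m(sb)\le1$.
\end{proof}

\begin{lemme}\label{reduce}
Let $c>0$ and suppose that $\PP\{T_m(\mu)>c\}>0$. Then some multiple $\rho=\lambda_0\mu$ satisfies $R(\rho)=1/c$, and
\begin{equation}\label{ratio}
\PP\{T_m(\mu)>c\}^2\le s^{-m}\frac{\Delta(s\rho)}{\Delta(\rho)}=\exp\Bigl[-\int_s^1\{N(\lambda\rho)-m\}\frac{d\lambda}\lambda\Bigr],\qquad0<s\le1 .
\end{equation}
Moreover $\PP\{T_m(\mu)>c\}\le p_m(b)$ for some $b$ such that
\begin{equation}\label{bfacts}
\Pi(1)=\Delta(\rho)\int\phi^2\,d\rho,\qquad 1+\sum_j\frac{b_j}{1+b_j}\ge N(\rho).
\end{equation}
\end{lemme}
\begin{proof}
The event $\{T_m(\mu)>c\}$ says that the column span of a standard Gaussian $\ell\times m$ matrix contains a vector $y$ with $y'My>0$, where
\[
M=\mu^{1/2}(c^{-1}\one\one'-\Gamma)\mu^{1/2}.
\]
So $M$ has a pos itive eigenvalue, which we call $1/\lambda_0$.

Let $\beta_1,\dots,\beta_{\ell-1}$ be the eigenvalues of the compression of $-M$ to the hyperplane orthogonal to $\mu^{1/2}\one$. This hyperplane is the range of $\mu^{-1/2}E$. Hence the $\beta_j$ are the eigenvalues of $\Lambda$ relative to $E'\mu^{-1}E$, and they are positive. By \eqref{det},
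\[
\Delta(\lambda\mu)=\lambda\prod_j(1+\lambda\be ta_j).
\]
By interlacing, the other eigenvalues of $M$ can be written $-b_j/\lambda_0$ with $b_j\ge\lambda_0\beta_j$. Rotation invariance gives $\PP\{T_m(\mu)>c\}\le p_m(b)$.

The ratio $(1+sb)/(1+b)$ is non-increasing in $b$, so $\Pi(s)/\Pi(1)\le s^{-1}\Delta(s\rho)/\Delta(\rho)$. Lemma~\ref{cone} and \eqref{N} now give \eqref{ratio}. The inequality in \eqref{bfacts} also follows from $b_j\ge\lambda_0\beta_j$.

Finally, by \eqref{RDelta},
\[
\Bigl(1-\frac\lambda{\lambda_0}\Bigr)\Pi\Bigl(\frac\lambda{\lambda_0}\Bigr)=\det(I-\lambda M)=\Delta(\lambda\mu)\Bigl\{R(\lambda\mu)-\frac1c\Bigr\}.
\]
At $\lambda=\lambda_0$ this gives $R(\rho)=1/c$. Differentiating at $\lambda_0$ and using \eqref{energy} gives the value of $\Pi(1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{limit}}

The statistic is scale invariant. By independence and Skorokhod's representation, we may assume that the array is deterministic and that $\mu_n\to\mu$. Write $\sigma_t=\sigma_{n,t}$, $v_n=\sum\sigma_t^2$ and $a_n^2=\sum\sigma_t^4$.

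Bound $\max_t\sigma_t^k$ by $\sum|\sigma_t^k-\sigma_{t-1}^k|$ and apply H\"older's inequality. By (A1), $\max\sigma_t^2=o(v_n)$ and $\max\sigma_t^4=o(a_n^2)$. Hence $a_n=o(v_n)$. Summability of the cumulants gives, for every matrix $(m_{st})$,
\begin{equation}\label{quad}
\operatorname{Var}\Bigl(\sum_{s,t}m_{st}e_se_t\Bigr)\le K\sum_{s,t}m_{st}^2 .
\end{equation}

\paragraph{Step 1: a uniform law of large numbers.}
For square-summable sequences $f$ and $g$, write $(f\epsilon)_t=\sum_{j\ge0}f_j\epsilon_{t-j}$ and
\[
D_n(r)=\frac1{v_n}\sum_{t\le nr}\Bigl\{(f\epsilon)_t(g\epsilon)_t-\sigma_t^2\sum_jf_jg_j\Bigr\}.
\]
If $f$ and $g$ have finite support, then $\sup_r\EE|D_n(r)|\to0$ by \eqref{quad}.

Now let $f$ and $g$ be $\pi(\theta)$ or any of its derivatives or shifts. By (A2), each derivative of $\pi_j(\theta)$ is $O(j^{-1/2-\eta})$ for some $\eta>0$, uniformly on a neighbourhood of $\Theta$. Sobolev's inequality in $\theta$ and the orthogonality of the $e_t$ give
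\[
\frac1{v_n}\sum_{t\le n}\EE\sup_{\theta\in\Theta}\Bigl|\sum_{j>J}f_j(\theta)\epsilon_{t-j}\Bigr|^2\le KJ^{-2\eta}.
\]
Consequently $\sup_r\EE\sup_\theta|D_n(r)|\to0$. By the Cauchy--Schwarz inequality, $\sup_{r,\theta}|D_n(r)|=O_\PP(1)$. So $\sup_\theta|D_n|\to0$ in probability for the path norm.

In particular $v_n^{-1}\sum\epsilon_t^2(\theta)$ converges uniformly to $\sum_j\pi_j^2(\theta)$, whose only minimizer is $\theta_0$. Thus $\hat\theta_n$ is consistent. The score at $\theta_0$ is centered, and it is $O_\PP(a_n)$ by \eqref{quad}. A Taylor expansion yields $\hat\theta_n-\theta_0=O_\PP(a_n/v_n)$. The regression matrix in $\hat Z_t$ converges to $\Psi H^{-1}$.

\paragraph{Step 2: the estimation effect vanishes.}
Let $x_t(\theta)=(\epsilon_{t-1}(\theta),\dots,\epsilon_{t-m}(\theta))'$ and
\[
Z_t(\theta)=\epsilon_t(\theta)\{x_t(\theta)-\Psi H^{-1}\nabla\epsilon_t(\theta)\}.
\]
Apply Step 1 to the partial sums of $v_n^{-1}\partial Z_t/\partial\theta'$. Their deterministic approximation is continuous in $\theta$, and at $\theta_0$ it equals $(\Psi-\Psi H^{-1}H)\,v_n^{-1}\sum_{t\le nr}\sigma_t^2=0$. So the partial sums of $Z_t(\hat\theta_n)-Z_t(\theta_0)$ are $o_\PP(a_n)$ in norm. The same expansion shows that those of $\hat\epsilon_t\hat g_t$ are $O_\PP(a_n)$. Hence the partial sums of $\hat Z_t-Z_t(\theta_0)$ are $o_\PP(a_n)$.

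\paragraph{Step 3: convergence of the partial sums.}
We have $Z_t(\theta_0)=\sum_jc_j\sigma_t\sigma_{t-j}e_te_{t-j}$. Replace it by $\sigma_t^2\xi_t$, where $\xi_t=e_t\sum_{j\le J}c_je_{t-j}$. By \eqref{quad} and (A1), the mean square error in any partial sum is at most $Ka_n^2\{\sum_{j>J}|c_j|^2+o(1)\}$.

The sequence $(\xi_t)$ is stationary, with a moment of order $2+\nu/2$. By (A0) its mixing coefficients satisfy $\sum_hh^{4/\nu}\alpha_\xi(h)<\infty$. Under these conditions, weighted sums with unit variance and with weights that are bounded in $\ell^2$ and uniformly small are asymptotically normal (Peligrad and Utev, 1997, Theorem 2.2). Sums over disjoint time intervals are asymptotically independent by mixing. By (A1), $a_n^{-2}\sum_{t\le nr}\sigma_t^2\sigma_{t-h}^2\to\mu[0,r]$ for every fixed $h\ge 0$, at continuity points $r$ and at $r=1$. This identifies the covariances.

By \eqref{quad}, the mean square error in norm made by discretizing time is at most $K$ times the mesh. Letting $J\to\infty$, we conclude that $a_n^{-1}S_{\lfloor nr+1/2\rfloor}$ converges in law, for the path norm, to $\Omega^{1/2}Y(r)$, where $Y(r)=B_m(\mu[0,r])$.

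\paragraph{Step 4: conclusion.}
Choose $m+1$ disjoint subintervals of $(0,1)$ with positive $\mu$-measure. If $u'V(Y)u=0$ for some $u\neq0$, the increments of $Y$ over these intervals, divided by their lengths, lie in one affine hyperplane. This has probability zero. So $T$ is almost surely continuous at the limit, and it is invariant under $\Omega^{1/2}$. The result follows from \eqref{midpoint}. \qed

\subsection{Proof of Theorem~\ref{main}}

\paragraph{Step 1: the upper bound.}
Let $k=m+x$ with $x>0$, and let $\rho$ be given by Lemma~\ref{reduce} with $c=12k^2$. The function $\kappa(\lambda)=\{12R(\lambda\rho)\}^{-1/2}$ increases continuously from $0$ to $k$ on $(0,1]$. By \eqref{energy},
\[
\frac{d\kappa}\kappa=\frac{\vartheta(\lambda\rho)}2\,\frac{d\lambda}\lambda .
\]
Choose $s$ such that $\kappa(s)=m$. For $s\le\lambda\le1$ we have $\kappa\ge m$. Lemma~\ref{key} and $\vartheta\le1$ then give
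\[
N-m\ \ge\ \kappa-m+\frac{\vartheta\kappa}6\ \ge\ \vartheta\Bigl(\frac{7\kappa}6-m\Bigr).
\]
Therefore
\[
\frac12\int_s^1\{N(\lambda\rho)-m\}\frac{d\lambda}\lambda\ \ge\ \int_m^k\Bigl(\frac76-\frac m\kappa\Bigr)d\kappa=\frac{7x}6-m\log\Bigl(1+\frac xm\Bigr).
\]
The upper bound follows from \eqref{ratio}.

\paragraph{Step 2: equally spaced bursts.}
Let $\mu$ be uniform on the points $(i-1/2)/\ell$, $1\le i\le\ell$, where $\ell=m+j$. Then $1/T_m(\mu)$ is the minimum of $\nu'\Gamma\nu$ over the vectors $\nu$ that satisfy $\one'\nu=1$ and lie in a uniformly distributed subspace of codimension $j$.

Write $\nu=\one/\ell+z$ with $z\perp\one$. The computation behind \eqref{midpoint} gives
\[
\nu'\Gamma\nu=\frac1{12\ell^2}+\frac1\ell\,z'(EE')^{+}z ,
\]
where $+$ denotes the pseudo-inverse. For $j=0$ we can take $z=0$, so $T_m(\mu)=12m^2$ almost surely. This proves the last assertion of the theorem.

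Let $j\ge1$, and represent the subspace as the orthogonal complement of $j$ Gaussian vectors. The non-zero eigenvalues of $EE'$ are $\gamma_i=4\sin^2(\pi i/2\ell)$, $1\le i<\ell$. Minimizing in an eigenbasis gives
\begin{equation}\label{lattice}
\frac{\ell^2}{T_m(\mu)}=\frac1{12}+\zeta_0'\Bigl(\sum_{i=1}^{\ell-1}\gamma_i\zeta_i\zeta_i'\Bigr)^{-1}\zeta_0 ,
\end{equation}
where the $\zeta_i$ are independent standard Gaussian vectors in $\RR^j$.

\paragraph{Step 3: the lower bound.}
Take $j=\max(1,\lceil2x\rceil)$ and suppose first that $j\le m/3$. At least $\lfloor\ell/2\rfloor$ of the $\gamma_i$ are at least 2. So the last term of \eqref{lattice} is stochastically smaller than $\chi_j^2/(2\chi_d^2)$, where the two variables are independent and $d=\lfloor\ell/2\rfloor-j+1\ge\ell/4$.

The event $\{\chi_d^2\ge d,\ \chi_j^2\le j/24\}$ has probability at least $K^{-1}\PP(\chi_1^2\le1/24)^j$. With at least this probability,
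\[
T_m(\mu)\ \ge\ \frac{12\ell^2}{1+j/\ell}\ >\ 12(\ell-j/2)^2\ \ge\ 12(m+x)^2 .
\]
If $j>m/3$, then $m+x\le7x+3$, and the lower bound follows from \eqref{browniantail}. \qed

\subsection{Proof of Corollary~\ref{three}}

The inequalities follow from Theorem~\ref{main}. It remains to prove that $\mathcal U_m/m^2\to4$ in probability. The last two assertions then follow from Theorem~\ref{main}, Lemma~\ref{lsc} and Proposition~\ref{limit}. We use a standard resolvent argument.

Write $\mathcal U_m=\zeta_0'V^{-1}\zeta_0$ with $V=\sum_{j\ge1}\zeta_j\zeta_j'/(\pi j)^2$, where the $\zeta_j$ are independent standard Gaussian vectors in $\RR^m$. Let $V_j$ omit the $j$-th term. Put $y_j=\zeta_j'V_j^{-1}\zeta_j$ and $y=\tr V^{-1}$.

Each $V_j$ dominates $\{\pi(2m+5)\}^{-2}W$ for a Wishart matrix $W$ with $2m+4$ degrees of freedom, and $\EE\tr W^{-2}=O(1/m)$. Thus $\EE\tr V^{-2}\le\EE\tr V_j^{-2}\le Km^3$. By interlacing, $0\le\tr V_j^{-1}-y\le\|V_j^{-1}\|$. Conditioning on $V_j$ and on $V$ respectively, we get
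\[
\EE|y_j-y|\le Km^{3/2},\qquad\EE|\mathcal U_m-y|\le Km^{3/2}.
\]
By the Sherman--Morrison formula, $m=\tr(V^{-1}V)=\sum_jy_j/(\pi^2j^2+y_j)$. Replacing each $y_j$ by $y$ causes an error with mean at most $\sum_j\min(1,Km^{3/2}/j^2)=O(m^{3/4})$. Since $\sum_jy/(\pi^2j^2+y)=\sqrt y/2+O(1)$, we obtain $\sqrt y=2m+O_\PP(m^{3/4})$. \qed

\subsection{Proof of Theorem~\ref{small}}

We use the function $\psi(y)=1/y+y^2/2-3/2$ on $(0,\infty)$. It is non-negative, vanishes only at 1, and decreases on $(0,1]$.

\subsubsection{Proof of (i)}

We may assume $t\ge1$. Let $\rho$ and $b$ be given by Lemma~\ref{reduce}, so that $R=t^{-2}$.

\paragraph{Step 1: we have $\Delta\,\phi(x)\ge e^t/(10t)$ for $0<x<1$.}
For $0<s\le tx$ put
\[
W(s)=t\,w_-(s/t),\qquad F(s)=\log\{tU_-(s/t)\}+\frac12\int_0^sW^2-\frac{3s}2 .
\]
Then $F'=\psi(W)\ge0$, $W'\le1$ and $W(s)\le s$. Let $\gamma(y)=y^3/6-3y/2$ and $G(y)=\log y+\gamma(y)$, so that $G'=\psi$.

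The function $F-G(W)$ has derivative $\psi(W)(1-W')\ge0$. For $s\le1$, the function $F(s)-G(s)$ has derivative $\psi(W(s))-\psi(s)\ge0$. Both functions tend to $0$ as $s\to0$. Since $F$ is non-decreasing,
\[
F(tx)\ge G(M_-),\qquad\text{where}\quad M_-=\max\Bigl\{\sup_{s\le tx}W(s),\ \min(tx,1)\Bigr\}.
\]
Set $A_-=\exp\{\frac{t^3}2\int_0^xw_-^2-\frac{3tx}2\}$. As $W(tx)\le M_-$, we obtain
\[
A_-\,tU_-(x)\ge M_-e^{\gamma(M_-)},\qquad A_-\,u_-(x)\ge e^{\gamma(M_-)} .
\]
Define $M_+$ and $A_+$ in the same way from the right end. Then $\bar M=(M_-+M_+)/2\ge1/2$, and $A_-A_+\le e^{-t}$ by \eqref{wR}. By \eqref{Deltaphi} and the convexity of $\gamma$,
\[
te^{-t}\Delta\,\phi(x)\ \ge\ (M_-+M_+)\,e^{\gamma(M_-)+\gamma(M_+)}\ \ge\ 2\bar M\exp(\bar M^3/3-3\bar M).
\]
On $[1/2,\infty)$ the right-hand side is smallest at $\bar M=2\cos(2\pi/9)$, the only root there of $\bar M^3-3\bar M+1$. Its value is $0.1025\ldots>1/10$.

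\paragraph{Step 2: conclusion.}
Since $\phi\rho$ is a probability measure, \eqref{bfacts} and Step 1 give $\Pi(1)\ge e^t/(10t)$. Let $v=\sum_jb_j/(1+b_j)$. By \eqref{bfacts} and Lemma~\ref{key}, $1+v\ge t/\sqrt{12}$. The function $\log\Pi(z)$ is convex in $\log z$, so $\Pi(z)\ge\Pi(1)z^v$. By \eqref{craig},
\[
p_1(b)=\frac2\pi\int_0^{\pi/2}\Pi(\sin^{-2}y)^{-1/2}dy\ \le\ \Pi(1)^{-1/2}\,\frac2\pi\int_0^{\pi/2}\sin^vy\,dy\ \le\ \{\Pi(1)(1+v)\}^{-1/2}.
\]
For the last step, put $z=(1+v)/2$. The normalized integral equals $\mathrm{Gamma}(z)/\{\sqrt\pi\,\mathrm{Gamma}(z+1/2)\}$. Its product with $\sqrt{2z}$ equals one at $z=1/2$, and is decreasing in $z$ because the digamma function is concave. Hence $p_1(b)\le(10\sqrt{12})^{1/2}e^{-t/2}<6e^{-t/2}$. \qed

\subsubsection{Proof of (ii)}

Let $\rho$ be given by Lemma~\ref{reduce}, with $R(\rho)=t^{-2}$. Its total mass may be very large, so we first truncate it.

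Cut $[0,1]$ into consecutive cells of length $1/(4t\lceil t^2\rceil)$, the last one possibly shorter. There are at most $6t^3$ cells. On each cell whose $\rho$-mass exceeds $t^3$, rescale $\rho$ to have mass $t^3$. This gives $\tilde\rho\le\rho$, with total mass at most $6t^6$.

On each rescaled cell, redistribute the mass of the minimizer $\nu$ in \eqref{RDelta} proportionally to $\tilde\rho$. The kernel \eqref{Gamma} is 1-Lipschitz in each variable, so $\nu'\Gamma\nu$ changes by at most $2t^{-3}$. The rescaled cells contribute at most $t^{-3}$ to the second term of \eqref{RDelta}. Hence
\[
R(\tilde\rho)\le t^{-2}+3t^{-3}\le1 .
\]
Since $N$ is monotone, \eqref{ratio} remains true with $\tilde\rho$ in place of $\rho$. Take $s=1/(6t^6)$. Then $s\tilde\rho$ has mass at most one, so $R(s\tilde\rho)\ge1$ and $\Delta(s\tilde\rho)\le\exp\tr(s\Gamma\tilde\rho)\le e^{1/3}<2$.

From now on $\phi$, $U_-$ and $w_-$ refer to $\tilde\rho$. Since $|\phi'|\le1$, we have $\phi(1)\le2$. By \eqref{Deltaphi}, $\Delta(\tilde\rho)\ge U_-(1)/2$. Moreover $(\log U_-)'=1/w_-$ and $U_-(1/t)\ge1/t$. With $\mathcal E=t\int_{1/t}^1\psi(tw_-)\,dr$, inequality \eqref{wR} gives
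\[
\log\{2t\,\Delta(\tilde\rho)\}\ \ge\ \int_{1/t}^1\frac{dr}{w_-}\ \ge\ \mathcal E+\frac32(t-1)-\frac{t^3}2R(\tilde\rho)\ \ge\ \mathcal E+t-3 .
\]
Inserting these bounds in \eqref{ratio} and using $4e^3<81$, we find
\begin{equation}\label{excess}
\PP\{T_m(\mu)>t^2\}\le9\sqrt t\,(6t^6)^{m/2}e^{-(t+\mathcal E)/2}.
\end{equation}
As $\mathcal E\ge0$, this proves (ii). \qed

\subsubsection{Proof of (iii)}

We may assume $t\ge2$. Consider the intervals $I_j=(j/t,(j+1)/t]$ for $1\le j\le\lfloor t\rfloor-1$. Call $I_j$ \emph{irregular} if its second quarter has more than twice the $\mu$-mass of its third quarter. We claim that, for an absolute constant $\eta>0$,
\begin{equation}\label{irregular}
t\int_{I_j}\psi(tw_-)\,dr\ge\eta\qquad\text{on every irregular interval.}
\end{equation}
Suppose not, and take a sequence of examples in which the left-hand side tends to zero. On $[0,1]$ put $U(x)=U_-((j+x)/t)/U_-(j/t)$. Since $|1/y-1|\le K\{\psi(y)+\psi(y)^{1/2}\}$, we have $(\log U)'\to1$ in $L^1$. So $U\to e^x$ uniformly.

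Both $U$ and $U'$ are convex. Hence $U'\to e^x$ and $U''\to e^x$ locally uniformly on $(0,1)$, and the measure $U'''/U'$ converges vaguely to Lebesgue measure. This measure is the image of $\tilde\rho/t$. So the $\tilde\rho$-masses of the two middle quarters, divided by $t$, both tend to $1/4$.

These quarters are unions of cells. Eventually none of those cells has been rescaled, because a rescaled cell has mass $t^3\ge4t$. The ratio of the two $\mu$-masses therefore tends to one. This contradiction proves \eqref{irregular}.

So \eqref{excess} holds with $\mathcal E$ replaced by $\eta$ times the number of irregular intervals. Lemma~\ref{lsc} extends this to the realizations of the stable profile, since they can be approximated by finitely supported measures with the same mass on each quarter.

For the $\beta$-stable profile, irregularity is unaffected by the normalization. The intervals are therefore irregular independently, and by self-similarity they are so with a probability $p_\beta>0$ that does not depend on $t$. Thus
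\[
\PP\{T_m(\mu)>t^2\}\le9\sqrt t\,(6t^6)^{m/2}e^{-t/2}\,\bigl(1-p_\beta+p_\beta e^{-\eta/2}\bigr)^{\lfloor t\rfloor-1},
\]
which proves (iii). \qed

\subsection{Proof of Theorem~\ref{sym}}

The idea is to dominate $\sqrt{T/12}$ by an average of the statistics studied by Eaton and Efron (1970).

Identify $[0,1]$ with a circle. Draw three independent uniform points, independently of $Y$, and add their translates by the multiples of $1/k$. This cuts the circle into $3k$ arcs. Let $Y_1,\dots,Y_{3k}$ be the increments of $Y$ over these arcs, and let $\mathsf E$ denote expectation over the partition. A uniformly chosen arc has a uniform starting point. Its length $h$ is independent of that point and has the law of $|h_1-h_2|$, where $h_1$ and $h_2$ are independent and uniform on $[0,1/k]$. In particular $\mathsf Eh^2=1/(6k^2)$.

Fix $u$, put $y=u'Y(1)$, and extend $f(r)=u'Y(r)-ry$ periodically. The increments of $f$ integrate to zero, so
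\[
\mathsf E\sum_j(u'Y_j)^2=3k\Bigl[\mathsf E\int_0^1\{f(r+h_1)-f(r+h_2)\}^2dr+\frac{y^2}{6k^2}\Bigr]\le6k\,u'V(Y)u+\frac{y^2}{2k}.
\]
The inequality holds because $\mathsf E\{f(r+h_1)f(r+h_2)\}$ is a square.

Let $\mathcal R=\sup_u(\sum_ju'Y_j)^2/\sum_j(u'Y_j)^2$. By the Cauchy--Schwarz inequality, $y^2\le\mathsf E\mathcal R\cdot\mathsf E\sum_j(u'Y_j)^2$. If $T(Y)>12k^2$, some $u$ satisfies $u'V(Y)u<y^2/(12k^2)$, and then $\mathsf E\sum_j(u'Y_j)^2<y^2/k$. We have proved the pathwise implication
\[
T(Y)>12k^2\quad\Longrightarrow\quad\mathsf E\mathcal R>k .
\]

For a fixed partition, sign symmetry shows that $\mathcal R$ has the law of $|Ps|^2$. Here $P$ is a random orthogonal projection of rank at most $m$, and $s$ is an independent vector of independent signs. For a standard Gaussian vector $g$ and $0\le z<1/2$, the bound $\cosh x\le e^{x^2/2}$ gives
\[
\EE e^{z|Ps|^2}=\EE e^{\sqrt{2z}\,g'Ps}\le\EE e^{z|Pg|^2}\le(1-2z)^{-m/2}.
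\]
By Jensen's inequality, the same bound holds for $\EE\exp(z\,\mathsf E\mathcal R)$. Markov's inequality with $1-2z=m/k$ completes the proof. \qed

\end{document}
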